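# Entropy Numbers of $p$-Convex Hulls as a Function of $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the convex hull of a class of basis functions by its $p$-convex hull has been proposed as a way of controlling capacity. The known bounds describe the worst class with given covering numbers. We ask instead how the entropy numbers $e_k$ of the hull of *one fixed class* can depend on $p$. For $p\le1$ we answer this completely at the level of polynomial rates. The results are:

- a converse to the usual factorization bound: for every bounded class in every Banach space and every $k$, passing from the convex hull to the $p$-convex hull divides $e_k$ by at most $C(p)k^{1/p-1}$;
- for every infinite-dimensional Banach space, the exact list of functions of $p\le 1$ that occur as decay exponents;
- the corresponding list in Hilbert space when $p$ may exceed $1$, which leaves only two shapes on $p\le1$;
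- the exact order $k^{-1/p}(\log k)^{d+1/p-3/2}$ for the $p$-convex hull of the Heaviside functions of $d\ge2$ variables.

## 1 Introduction

Boosting and related algorithms output weighted sums of functions from a base class $F$. Williamson, Smola and Schölkopf [18] studied the class $\mathrm{co}_p(F)$ obtained by confining the weights to the unit ball of $\ell_p$, and suggested using $p$ as a "capacity control knob". They bounded its entropy numbers by factorizing through an identity map between sequence spaces.

Optimal upper bounds in terms of the covering numbers of $F$ were later found by Cockreham, Gao and Yang [4], following work on $p=1$ such as [3]. These bounds concern the worst $F$, which may change with $p$. They do not say what happens to a given class when the knob is turned. This leads to a question that we have not seen asked:

*For a fixed class $F$, how much can be gained by lowering $p$, and which dependences on $p$ are possible?*

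The natural variable is $u=1/p$. If the entropy numbers of $\mathrm{co}_{1/u}(F)$ decay like $k^{-s(u)}$, we show that the slope of $s$ never exceeds $1$ on $u\ge1$. Together with monotonicity, concavity and the worst-case bound, this is the *only* restriction on $s$.

Section 2 fixes notation and Sections 3–5 state the results. The proofs are given in the appendices.

## 2 Definitions

Throughout, $X$ is a real Banach space with closed unit ball $U$, and $\log$ has base 2. The positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as $p$, but not on running indices such as $k,n,i$.

**Definition 1 (Entropy numbers and rate)** *For bounded $A\subset X$, let $\mathcal N(\epsilon,A)$ be the least number of translates of $\epsilon U$ that cover $A$. Put*
$$e_k(A):=\inf\{\epsilon:\mathcal N(\epsilon,A)\le2^{k-1}\},\qquad \mathrm{rate}(A):=\sup\{t\ge0:\sup_k k^te_k(A)<\infty\}.$$

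We often use the inequality $e_{k+l-1}(A+B)\le e_k(A)+e_l(B)$.

**Definition 2 ($p$-Convex hull)** *For a bounded family $F=(f_i)_{i\in I}$ in $X$ and $0<p<\infty$,*
$$\mathrm{co}_p(F):=\Big\{\sum_i w_if_i:\ \mathbf w\text{ finitely supported},\ \|\mathbf w\|_p\le1\Big\}.$$
*We write $A_n(F)$ for the set of averages $\frac1n(g_1+\dots+g_n)$ with $g_j\in F\cup(-F)\cup\{0\}$.*

For $p\le1$, repetitions in the family are irrelevant, and for $\lambda,\mu\ge0$
$$\lambda\,\mathrm{co}_p(F)+\mu\,\mathrm{co}_p(F)\subset(\lambda^p+\mu^p)^{1/p}\mathrm{co}_p(F),\qquad A_n(F)\subset n^{1/p-1}\mathrm{co}_p(F).\tag{1}$$

**Definition 3 (Rate curve)** *The* rate curve *of $F$ is $s_F(u):=\mathrm{rate}(\mathrm{co}_{1/u}(F))$. It is defined whenever this hull is bounded, and in particular for all $u\ge1$.*

**Definition 4 (Type index)** *$X$ has* type *$\sigma\in[1,2]$ if $\mathbb E\|\sum\pm x_j\|\le C(\sum\|x_j\|^\sigma)^{1/\sigma}$ for all finite sequences, with independent random signs. The* type index *$\tau$ of $X$ is the supremum of such $\sigma$.*

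Hilbert spaces have $\tau=2$, and $\ell_\infty$ has $\tau=1$. We need three classical results.

**Theorem 5 (Maurey and Pisier [9])** *If $X$ is infinite-dimensional with type index $\tau$, then for every $n$ there is a linear map $J:\ell_\tau^n\to X$ with $\frac12\|x\|\le\|Jx\|\le\|x\|$.*

**Lemma 6 (Maurey [12])** *If $X$ has type $\sigma$ and $F\subset U$, then $\mathrm{co}_1(F)\subset A_n(F)+Cn^{1/\sigma-1}U$. In a Hilbert space one may take $\sigma=2$ and $C=1$.*

**Lemma 7 (Schütt [14], Edmunds and Triebel [5])** *For $0<p<q\le\infty$, the unit ball of $\ell_p^M$, as a subset of $\ell_q^M$, satisfies*
$$e_k\le C\begin{cases}\min\{1,\,k^{-1}\log(1+M/k)\}^{1/p-1/q}&\text{if }k\le M,\\ 2^{-k/M}M^{1/q-1/p}&\text{if }k\ge M.\end{cases}$$

## 3 A Converse to the Factorization Bound

Suppose $F$ has $M$ members and $p<r$. Factorizing through $\mathrm{id}:\ell_p^M\to\ell_r^M$, as in [18], gives for $k\le M$
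$$e_{2k-1}(\mathrm{co}_p(F))\le C\big(k^{-1}\log(1+M/k)\big)^{1/p-1/r}e_k(\mathrm{co}_r(F)).\tag{2}$$
The gain in (2) ignores the geometry of $F$, so one might hope that some classes gain much more. For $r\le1$, none does.

**Theorem 8 (Reverse factorization)** *Let $F$ be a bounded subset of any Banach space and let $0<p<r\le1$. Then for every $k\in\mathbb N$,*
$$e_k(\mathrm{co}_r(F))\le C_p\,(6k)^{1/p-1/r}\,e_k(\mathrm{co}_p(F)),\qquad C_p:=4+\Big(1+\frac1{1-2^{-p}}\Big)^{1/p}.$$

The index is the same on both sides, and no regularity of the entropy numbers is assumed. Taking $X=\ell_\infty^m$ shows that the theorem holds on every $m$-sample, and hence for the uniform covering numbers used in margin bounds. The condition $r\le1$ is necessary: for $M$ copies of one unit vector, $e_1(\mathrm{co}_r(F))=M^{1-1/r}$ when $r\ge1$.

In dimension $n$, Carathéodory's theorem gives $\mathrm{co}_1(F)\subset n^{1/p-1}\mathrm{co}_p(F)$; see Peck [11]. Theorem 8 lets the entropy index take the place of the dimension. It rests on the following lemma.

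**Lemma 9 (Absorption)** *If $n\ge8\ln\mathcal N(\epsilon,A_n(F))$, then*
$$\mathrm{co}_1(F)\subset A_n(F)+2\epsilon U+\tfrac12\mathrm{co}_1(F).$$

The proof uses Marton's conditioning argument [8]. Iterating the lemma produces a geometric series of averages, a familiar device for quasi-normed spaces [6]. Related bounds on sparse approximation are due to Li and Siegel [7], who use the entropy of the whole convex hull in Hilbert space, and to Reis and Rothvoss [13], who use a sum of vector balancing constants over all scales.

The counterpart of (2) for infinite classes is elementary.

**Lemma 10 (Forward bound)** *Let $F\subset U$, $0<p<r\le1$ and $0<\delta<1$. If $n,k\in\mathbb N$ satisfy $n\log(3\mathcal N(\delta,F)/\delta)\le k$, then*
$$e_{2k}(\mathrm{co}_p(F))\le n^{1/r-1/p}e_k(\mathrm{co}_r(F))+2\delta .$$

**Corollary 11 (Classes with polynomial covering numbers)** *Suppose $\mathcal N(\delta,F)=O(\delta^{-d})$ for some $d$. Let $0<p<1$ and $B>0$. Then for $k\ge2$,*
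$$e_k(\mathrm{co}_p(F))\ge c\,k^{1-1/p}e_k(\mathrm{co}_1(F)),$$
$$e_{2k}(\mathrm{co}_p(F))\le C\,(k/\log k)^{1-1/p}e_k(\mathrm{co}_1(F))+Ck^{-B}.$$
*In particular, $s_F(u)=s_F(1)+u-1$ for all $u\ge1$.*

Thus lowering $p$ has the same effect on the rate of all such classes, whatever the norm.

For example, consider the ridge functions $(\omega\cdot x+b)_+^\nu$, with $\nu\in\mathbb N$, $\|\omega\|_2=1$ and $|b|\le2$, in $L_2$ of the unit ball of $\mathbb R^d$, $d\ge2$. Siegel and Xu [15] showed that $e_k(\mathrm{co}_1(F))\asymp k^{-1/2-(2\nu+1)/(2d)}$. Therefore
$$s_F(1/p)=\frac1p-\frac12+\frac{2\nu+1}{2d}\qquad(0<p\le1).$$
The covering numbers of $F$ are of order $\delta^{-d}$ for every $\nu$, so worst-case bounds cannot detect this dependence on $\nu$.

## 4 The Possible Rate Curves

### 4.1 When $p\le1$

For larger base classes the curve need not be a line.

**Theorem 12 (Classification of rate curves)** *Let $X$ be infinite-dimensional with type index $\tau$. For bounded $F\subset X$, the function $s=s_F$ on $[1,\infty)$ is either identically infinite, or finite with the following properties:*

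1. *$s$ is concave;*
2. *$0\le s(u')-s(u)\le u'-u$ whenever $u\le u'$;*
3. *$s(u)\ge\min\{a,\,u-1/\tau\}$, where $a:=\sup s$.*

*Moreover, $a=\mathrm{rate}(F)$.*

*Conversely, for every $s:[1,\infty)\to[0,\infty)$ with properties 1–3 there is a compact $F\subset X$ such that*
$$e_k(\mathrm{co}_p(F))=k^{-s(1/p)+o(1)}\qquad\text{for all }0<p\le1 .$$

Property 1 is the usual interpolation property of entropy numbers [5]. Property 3 is a worst-case bound of the kind proved in [3, 4]. We include short proofs of both. The new statements are the bound on the slope and the converse.

In Hilbert space, for instance, the curve $s(u)=2-\frac14(\frac52-u)_+^2$ occurs. The theorem also says exactly what the rates of $F$ and of its convex hull determine. If $s_F(1)<a<\infty$, the curve lies above the chord from $(1,s_F(1))$ to $(a+1/\tau,a)$ and below $\min\{a,s_F(1)+u-1\}$. Both extremes occur.

### 4.2 When $p$ may exceed 1

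Linear function classes are also used with $p>1$. In Hilbert space, mere boundedness for one such $p$ rules out almost all the curves of Theorem 12.

**Theorem 13 (Rigidity)** *Let $0\le u_0<1$. Let $F$ be a sequence in $\ell_2$ such that $\mathrm{co}_{1/u}(F)$ is bounded for all $u>u_0$. Then $s=s_F$ on $(u_0,\infty)$ is either identically infinite, or finite, concave and of one of two forms:*

- *(I) $s(u)=s(1)+u-1$ for $u\ge1$, with $s(1)\ge\frac12$;*
- *(II) $s(u)=\min\{a,u-\frac12\}$ for $u\ge1$, with $0\le a<\infty$, and $s(u)\le u-\frac12$ for all $u>u_0$.*

*Conversely, for every concave $s:(u_0,\infty)\to[0,\infty)$ of either form there is a sequence $F$ with $e_k(\mathrm{co}_{1/u}(F))=k^{-s(u)+o(1)}$ for all $u>u_0$.*

## 5 Heavisides in Several Variables

Corollary 11 leaves a logarithmic gap. Both ends of it are attained by the Heaviside functions, whose $p$-convex hull in one variable is the example studied in [18, Appendix D]. Let $\mathcal H_d\subset L_2([0,1]^d)$ consist of the functions $H_\theta(x)=\prod_{j}\mathbf 1\{x_j\ge\theta_j\}$ with $\theta\in[0,1]^d$.

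**Theorem 14 (Entropy numbers for Heavisides)** *For $0<p\le1$ and $k\ge2$, with constants depending only on $p$ and $d$,*
$$e_k(\mathrm{co}_p(\mathcal H_d))\asymp\begin{cases}k^{-1/p}&\text{if }d=1,\\ k^{-1/p}(\log k)^{d+1/p-3/2}&\text{if }d\ge2.\end{cases}$$

The new case is $d\ge2$, $p<1$. The case $d=1$ is standard. The case $p=1$ is a form of the small ball problem for the Brownian sheet [2]. That problem was solved for $d=2$ by Talagrand [16], and recently for all $d$ by Bilyk, Neumayer and Ullrich [1] and by Wengiel [17].

Our lower bound uses a second moment argument based on the count of dyadic boxes in [1, Lemma 2.3]. The additional point is that averages of about $k/\log k$ Heavisides already account for the full size of $e_k(\mathrm{co}_1(\mathcal H_d))$.

## 6 Conclusions

Lowering $p$ below $1$ never improves the $k$th entropy number by more than a constant times $k^{1/p-1}$. Classes with polynomial covering numbers receive this full gain in rate. For larger classes the gain can diminish in any concave manner allowed by Theorem 12, and it stops once the rate of $F$ itself is reached. We have not classified the curves for $p>1$ outside Hilbert space.

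## A Proofs

We abbreviate $K_u(F):=\mathrm{co}_{1/u}(F)$ and use three standard facts.

**(F1)** Let $p\le r\le q$ and $\|\mathbf w\|_r\le1$, and let $\mathbf w'$ retain the $n$ entries of largest modulus. Hölder's inequality gives $\|\mathbf w'\|_p\le n^{1/p-1/r}$. The other entries have modulus at most $n^{-1/r}$, so $\|\mathbf w-\mathbf w'\|_q\le n^{1/q-1/r}$. Hence
$$\mathrm{co}_r(F)\subset n^{1/p-1/r}\mathrm{co}_p(F)+n^{1/q-1/r}\mathrm{co}_q(F).$$

**(F2)** For $0<\delta\le3$, the unit ball of an $n$-dimensional normed space contains a $\delta$-net of size at most $(3/\delta)^n$. Thus a bounded set $A$ in such a space has $e_{n+l}(A)\le3\cdot2^{-l/n}e_n(A)$, and
$$\sup_k k^te_k(A)\le C(t)\max_{k\le n}k^te_k(A).$$

**(F3)** For $\tau\ge1$, a subset of $\ell_\tau^n$ of volume at least $(2\lambda)^n$ has $e_n\ge\lambda n^{1/\tau}/6$. Indeed, the unit ball lies in $n^{1-1/\tau}$ times the unit ball of $\ell_1^n$, so its volume is at most $(2\mathrm e\,n^{-1/\tau})^n$.

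**Proof (Lemma 9)** Write $f\in\mathrm{co}_1(F)$ as $\sum_g\mu(g)g$, where $\mu$ is a finitely supported probability measure on $F\cup(-F)\cup\{0\}$. Draw $g_1,\dots,g_n$ independently from $\mu$.

Cover $A_n(F)$ by $N=\mathcal N(\epsilon,A_n(F))$ balls of radius $\epsilon$. One of them, say $V$, contains $\frac1n\sum g_j$ with probability at least $1/N$. Let $Q$ be the law of $(g_1,\dots,g_n)$ conditioned on this event. By symmetry all its marginals equal one measure $\nu$. With $\mathrm{KL}$ denoting relative entropy,
$$n\,\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(Q\|\mu^n)-\mathrm{KL}(Q\|\nu^n)\le\ln N .$$
Pinsker's inequality gives $\sum_g|\nu(g)-\mu(g)|\le\sqrt{2\ln N/n}\le\frac12$.

Put $f':=\sum_g\nu(g)g$. Then $f-f'\in\frac12\mathrm{co}_1(F)$. Also $f'=\mathbb E_Q\frac1n\sum g_j$ lies in $V$ by convexity. Since $V$ meets $A_n(F)$, we have $f'\in A_n(F)+2\epsilon U$. ∎

**Proof (Theorem 8)** Let $\eta>e_k(\mathrm{co}_p(F))$, $n=6k$ and $\epsilon=n^{1/p-1}\eta$. By (1), $\mathcal N(\epsilon,A_n(F))\le2^{k-1}$. Since $8\ln2<6$, Lemma 9 applies. Using it $L$ times gives
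$$\mathrm{co}_1(F)\subset\sum_{j=0}^{L-1}2^{-j}A_n(F)+4\epsilon U+2^{-L}\mathrm{co}_1(F).$$
Insert this into (F1) with $q=1$, and use (1):
$$\mathrm{co}_r(F)\subset n^{1/p-1/r}\Big[\Big(1+\sum_{j\ge0}2^{-jp}\Big)^{1/p}\mathrm{co}_p(F)+4\eta U\Big]+2^{-L}\mathrm{co}_1(F).$$
Therefore $e_k(\mathrm{co}_r(F))\le C_pn^{1/p-1/r}\eta+2^{-L}\sup_{f\in F}\|f\|$. Let $L\to\infty$ and $\eta\downarrow e_k(\mathrm{co}_p(F))$. ∎

**Proof (Lemma 10)** By (F1), an element of $\mathrm{co}_p(F)$ is an $n$-term sum with coefficients in the unit ball of $\ell_1^n$, plus an element of $n^{1/r-1/p}\mathrm{co}_r(F)$. Replace the coefficient vector by a point of a $\delta$-net of that ball, and each of the $n$ functions by a centre of a $\delta$-cover of $F$. This covers the $n$-term sums by $(3\mathcal N(\delta,F)/\delta)^n\le2^k$ balls of radius $2\delta$. Adding a cover of the remainder gives the claim. ∎

**Proof (Corollary 11)** The first bound is Theorem 8. For the second, rescale so that $F\subset U$. For large $k$ apply Lemma 10 with $\delta=k^{-B}$ and $n=\lfloor ck/\log k\rfloor$. Small $k$ are absorbed in the term $Ck^{-B}$. ∎

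**Proof (Theorem 12, necessity)** Property 2 follows from the inclusion of the hulls and Theorem 8. These also show that $s$ is finite everywhere or nowhere.

For concavity, let $u_1<u<u_2$ and suppose $e_k(K_{u_j}(F))\le Ck^{-t_j}$ for $j=1,2$. By inclusion we may assume $t_1\le t_2$. Put $\gamma=(t_2-t_1)/(u_2-u_1)$ and $n=\lceil k^\gamma\rceil$. By (F1),
$$e_{2k}(K_u(F))\le Cn^{u_2-u}k^{-t_2}+Cn^{u_1-u}k^{-t_1}\le Ck^{-t_1-\gamma(u-u_1)}.\tag{3}$$
This argument does not require $u_1\ge1$.

Clearly $s\le\mathrm{rate}(F)$. It remains to show that $s(u)\ge t$ whenever $0<t<\min\{\mathrm{rate}(F),u-1/\tau\}$. This gives both $a=\mathrm{rate}(F)$ and property 3. Choose a type $\sigma$ of $X$ with $v:=u-1/\sigma\ge t$.

First let $D\subset U$ be finite, and split an element of $K_u(D)$ after its $n$ largest terms. The leading parts are covered by $(3|D|n^v)^n$ balls of radius $n^{-v}$. The remainders lie in $n^{1-u}\mathrm{co}_1(D)$, which by Lemma 6 is covered by $(2|D|+1)^n$ balls of radius $Cn^{-v}$. Take $n=\lfloor ck/\log(2|D|k)\rfloor$, and use the trivial bound if $n=0$. We get
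$$e_k(K_u(D))\le C\min\{1,k^{-1}\log(2|D|k)\}^v\le C\big(k^{-1}\log(2|D|k)\big)^t.\tag{4}$$

Now assume $F\subset U$. Let $\pi_0f=0$, and for $i\ge1$ let $\pi_if$ be a nearest centre in a minimal $2^{-i}$-cover of $F$. The set $D_i=\{\pi_if-\pi_{i-1}f:f\in F\}$ lies in $3\cdot2^{-i}U$. Since $t<\mathrm{rate}(F)$, it satisfies $\log|D_i|\le C2^{i/t}$. By (4), $e_k(K_u(D_i))\le C(k^{-1}\log k)^t$ for all $i$ and all $k\ge2$.

Finally, $K_u(F)\subset\sum_{i\le L}K_u(D_i)+2^{-L}U$. With $L=\lceil t\log k\rceil$ this gives $e_{Lk}(K_u(F))\le CL(k^{-1}\log k)^t$, so $s(u)\ge t$. ∎

**Proof (Theorem 13, necessity)** By (3), $s$ is concave. Taking $t_1=0$ there shows that $s$ is finite everywhere or nowhere on $(u_0,\infty)$. Assume it is finite, and let $n(\epsilon)$ be the number of indices with $\|f_i\|\ge\epsilon$.

Suppose that $n(\epsilon)$ is bounded by a power of $1/\epsilon$ as $\epsilon\to0$. Since $\mathcal N(\epsilon,F)\le n(\epsilon)+1$, Corollary 11 and property 3 give form (I).

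Otherwise, fix $r>1$ with $1/r>u_0$, and rescale so that $\mathrm{co}_r(F)\subset U$. By duality, $\sum_j|\langle f_i,f_j\rangle|^{r'}\le1$ for each $i$, where $1/r+1/r'=1$. So at most $\eta^{-r'}$ indices $j$ have $|\langle f_i,f_j\rangle|>\eta$.

Fix $B>0$, and put $m=\lceil\epsilon^{-B}\rceil$ and $\eta=\epsilon^2/(2m)$. There are arbitrarily small $\epsilon$ with $n(\epsilon)\ge m(1+\eta^{-r'})$. For these we can greedily select $m$ vectors of norm at least $\epsilon$ whose pairwise inner products have modulus at most $\eta$. The eigenvalues of their Gram matrix are at least $\epsilon^2/2$.

Apply (F3) in their span to the image of the cube $m^{-u}[-1,1]^m$. This gives
$$e_m(K_u(F))\ge c\,\epsilon\, m^{1/2-u}\ge c\,m^{1/2-u-1/B}.$$
As $B$ is arbitrary, $s(u)\le u-\frac12$ for all $u>u_0$. With property 3 this gives form (II) if $a<\infty$, and form (I) if $a=\infty$. ∎

## B Classes with a Prescribed Curve

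We write $s$ as an infimum of simple functions and build one sequence of finite-dimensional blocks for each of them. For $i\in\mathbb N$ let $M_i=2^{i^2}$, and let $h(i)\ge0$ be the exponent of the largest power of 2 dividing $i$.

**Lemma 15 (Gluing)** *Let $s=\inf_{h\ge0}\varphi_h\ge0$ on an interval. Suppose that families $G_i$ satisfy, for each $u$ in the interval and with constants independent of $i$,*
$$\sup_kk^{s(u)}e_k(K_u(G_i))\le Ci^C,\qquad e_{M_i}(K_u(G_i))\ge cM_i^{-\varphi_{h(i)}(u)}.\tag{5}$$
*Then the disjoint union $F$ of the families $2^{-i}G_i$ has $e_k(K_u(F))=k^{-s(u)+o(1)}$ for each such $u$.*

**Proof** Put $k_i=1+\lfloor k/i^2\rfloor$, so that $\sum_i(k_i-1)<2k$. We have $K_u(F)\subset\sum_i2^{-i}K_u(G_i)$. When $k_i=1$, the single ball may be centred at $0$ by symmetry. Hence
$$e_{2k}(K_u(F))\le\sum_i2^{-i}Ci^C(i^2/k)^{s(u)}\le Ck^{-s(u)}.$$

For fixed $h$, the indices with $h(i)=h$ form an arithmetic progression. The least one with $M_i\ge k$ therefore satisfies $M_i=k^{1+o(1)}$ and $2^i=k^{o(1)}$. Thus $e_k(K_u(F))\ge k^{-\varphi_h(u)-o(1)}$ for every $h$. ∎

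**Proof (Theorem 12, sufficiency)** Let the $\varphi_h$ be supporting lines of $s$ at the rational points of $(1,\infty)$. Their slopes lie in $[0,1]$, so their infimum is $s$ on all of $[1,\infty)$. Put $v=u-1/\tau$, and write one such line as $\alpha+\beta v$. We claim that
$$\alpha\ge\max\{(1-\beta)s(u),\ s(u)-\beta v\}\qquad(u\ge1).\tag{6}$$
The second bound says that the line lies above $s$. The first follows from property 3:

- If $a=\infty$, then $\beta=1$ and $\alpha\ge0$.
- If $1-1/\tau\le a<\infty$, evaluating at $v=a$ gives $\alpha+\beta a\ge a$.
- If $a<1-1/\tau$, then $s\equiv a$, so $\beta=0$ and $\alpha=a$.

Fix $i$, take the line $\varphi_{h(i)}$, and put $M=M_i$, $j=\lceil M^\beta\rceil$ and $b=\lceil M^{1-\beta}\rceil$. Divide the coordinates of $\ell_\tau^{jb}$ into $j$ groups of size $b$. Let $G$ be the union of the unit balls of the $j$ corresponding subspaces. Then
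$$Q:=K_u(G)=\Big\{(x_1,\dots,x_j):\sum_l\|x_l\|_\tau^{1/u}\le1\Big\}.$$
Sharp entropy estimates for such mixed-norm balls are given in [10], but crude ones suffice here.

The set $Q$ contains the cube $j^{-u}b^{-1/\tau}[-1,1]^{jb}$. By (F3),
$$e_M(Q)\ge e_{jb}(Q)\ge j^{-v}/6\ge cM^{-\beta v}.$$

For the upper bound, keep the $n\le j$ groups of largest norm. By (F1) the error is at most $n^{-v}$. By (F2), $Q$ is therefore covered by $j^n(3n^v)^{nb}$ balls of radius $2n^{-v}$. For $k\le jb$ take $n=\lfloor k/(Lb)\rfloor$, where $L=1+\log(3j^{1+v})\le Ci^2$, and use $e_k(Q)\le1$ if $n=0$. This gives
$$e_k(Q)\le CL^v\min\{1,b/k\}^v .$$
With $t=s(u)$, (F2) and (6) now yield
$$\sup_kk^te_k(Q)\le CL^v\max\{b^t,(jb)^tj^{-v}\}\le Ci^CM^\alpha .$$

Put $G_i=M^{-\alpha}J(G)$, with $J$ from Theorem 5. The map $J$ changes entropy numbers by a factor of at most 4, so (5) holds. Each $G_i$ is a compact subset of $U$ containing $0$, so the set $F$ of Lemma 15 is compact. ∎

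**Proof (Theorem 13, sufficiency)** We use majorants of $s$ of two kinds, with $\alpha,\gamma\ge0$:
$$\text{(A)}\quad\varphi(u)=\alpha+u-\tfrac12-\gamma(1-u)_+,\qquad\qquad\text{(B)}\quad\varphi(u)=\alpha-\gamma(1-u)_+ .$$

Take supporting lines of $s$ at the rational points of $(u_0,1)$. In form (I), or in form (II) with $a>\frac12$, they have slope at least $1$, and value at least $\frac12$ at $u=1$. Continuing them with slope $1$ beyond $u=1$ gives majorants of kind (A), to which we add $s(1)+u-1$. In form (II) with $a\le\frac12$, continuing them with slope $0$ gives majorants of kind (B). In form (II) we always add the constant $a$.

The infimum of these majorants is $s$, and kind (B) is used only in form (II). Enumerate them, with repetitions, so that $\varphi_h$ has $\gamma\le h$. Fix $i$, take $\varphi_{h(i)}$, and put $M=M_i$, $D=\lceil M^\gamma\rceil$ and $t=s(u)$. For each kind we construct a finite family $G$ such that $G_i=M^{-\alpha}G$ satisfies (5).

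*Kind (B).* Let $G$ consist of $2^M$ orthonormal vectors, each repeated $D$ times. Then $K_u(G)$ is $D^{(1-u)_+}$ times the unit ball of $\ell_{1/u}^{2^M}$. Its $M$th entropy number is at least $D^{(1-u)_+}/2$. In form (II) we have $u>\frac12$ and $t\le u-\frac12$, so Lemma 7 gives
$$k^te_k(K_u(G))\le CD^{(1-u)_+}k^t\min\{1,M/k\}^{u-1/2}\le CD^{(1-u)_+}M^t\le CM^\alpha .$$

*Kind (A).* Put $N=DM$ and $L=\log(2N)\le Ci^3$. Let $G$ consist of the columns of $T=[O_1|\cdots|O_D]$, where the orthogonal $M\times M$ matrices $O_l$ are chosen so that
$$\|T\mathbf w\|_2\le C\sqrt{L\max\{1,m/M\}}\,\|\mathbf w\|_2\quad\text{whenever }|\mathrm{supp}\,\mathbf w|\le m.\tag{7}$$

Independent Haar matrices satisfy (7) with positive probability. Indeed, for unit vectors $x$ and $\mathbf w$, the variable $\langle x,T\mathbf w\rangle$ is a weighted sum of independent coordinates of random unit vectors. Hence $\mathbb E\,\mathrm e^{\lambda\langle x,T\mathbf w\rangle}\le\mathrm e^{\lambda^2/(2M)}$. Take a union bound over supports and over $\frac14$-nets of the two spheres. The failure probability is at most $\sum_m(9N)^m9^M\mathrm e^{-C^2L\max\{M,m\}/8}$, which is below $1$ for large $C$.

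The set $K_u(G)$ contains both $M^{-u}O_1[-1,1]^M$ and $N^{-u}\sum_lO_l[-1,1]^M$. The Brunn–Minkowski inequality and (F3) give
$$e_M(K_u(G))\ge cD^{(1-u)_+}M^{1/2-u}.$$

For the upper bound let $\|\mathbf w\|_{1/u}\le1$ and $1\le n\le M$. Order the entries by decreasing modulus, and group those of rank at least $n$ into ranges $[m,2m)$ with $m=n,2n,4n,\dots$. There are at most $L$ groups. Each has $\ell_2$ norm at most $m^{1/2-u}$, so by (7) its image has norm at most
$$C\sqrt L\max\{m^{1/2-u},\,m^{1-u}M^{-1/2}\}.$$
This expression is convex in $\log m$, so on $[n,N]$ it is largest at an endpoint.

The positions of the $n-1$ leading entries, and their values to accuracy $N^{-u-1}$, take at most $CL(n-1)$ bits. For $k\le M$ choose $n=\lceil k/(CL)\rceil$. We obtain
$$e_k(K_u(G))\le CL^C\big(k^{1/2-u}+D^{1-u}M^{1/2-u}\big).$$
By (F2), and since $t\le\varphi_{h(i)}(u)$,
$$\sup_kk^te_k(K_u(G))\le CL^C\max\{1,M^{t+1/2-u+\gamma(1-u)_+}\}\le Ci^CM^\alpha .$$
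Lemma 15 completes the proof. ∎

## C Proof of Theorem 14

### C.1 One variable

The hull contains all step functions on $k$ equal intervals that are bounded by $(2k)^{-1/p}$. So (F3) gives the lower bound.

At level $n$, each $H_\theta$ has at most one nonzero normalized Haar coefficient, of modulus at most $2^{-n/2}$. The level-$n$ coefficients of the hull thus lie in $2^{-n/2}$ times the unit ball of $\ell_p^{2^n}$. The constant term is treated like level $0$. By Lemma 7, this set has $e_l\le C2^{n(t-1/p)}l^{-t}$ for both $t=1/p\pm\frac14$.

For $k=2^m$ take $l=1+\lfloor k/(1+|n-m|)^2\rfloor$ at level $n$, using the plus sign for $n\le m$ and the minus sign otherwise. This takes $O(k)$ bits in total. The error is at most
$$Ck^{-1/p}\sum_n2^{-|n-m|/4}(1+|n-m|)^C\le Ck^{-1/p}.$$

### C.2 Several variables: the upper bound

Blei, Gao and Li [2, Theorem 1.1] proved that the distribution functions of probability measures on $[0,1]^d$ have $\log\mathcal N(\epsilon)\le C\epsilon^{-1}\log^{d-1/2}(1/\epsilon)$ in $L_2$. Since $H_{(1,\dots,1)}=0$ almost everywhere, every element of $\mathrm{co}_1(\mathcal H_d)$ is a difference of two such functions. Hence $e_k(\mathrm{co}_1(\mathcal H_d))\le Ck^{-1}(\log k)^{d-1/2}$. Corollary 11 gives the upper bound for $p<1$.

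### C.3 Several variables: the lower bound

*Projection onto one scale.* Let $\chi$ take the values $1,-1,-1,1$ on the quarters of $[0,1]$, and put $\psi(x)=\int_x^1\chi$. Then $|\psi|\le1$, $\int\psi=0$ and $\int\psi^2=1/48$. For a dyadic box $R$, let $\chi_R$ and $\psi_R$ be the $d$-fold tensor products of these functions, transported to $R$ and extended by zero. The $\chi_R$ are mutually orthogonal.

Fix $n\ge1$. Dyadic boxes of volume $2^{-n}$ come in $S=\binom{n+d-1}{d-1}$ shapes, so there are $D=2^nS$ of them. Define $Pf=(2^n\langle f,\chi_R\rangle)_R\in\ell_2^D$. By Bessel's inequality, $\|P\|\le2^{n/2}$. Moreover $\phi(\theta):=PH_\theta=(\psi_R(\theta))_R$. For uniformly distributed $\theta$,
$$\|\phi\|^2\le S,\qquad\mathbb E\phi=0,\qquad\mathbb E\|\phi\|^2=48^{-d}S .$$

*Correlations.* Let $\Gamma=\langle\phi(\theta),\phi(\theta')\rangle$ for independent uniform $\theta,\theta'$. Let $2^{-n-t}$ be the volume of the smallest dyadic box containing both points. If $t<0$, then $\Gamma=0$. Each value $t\ge0$ has probability
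$$\binom{n+t+d-1}{d-1}2^{-n-t-d}\le S(t+1)^{d-1}2^{-n-t}.$$
A box of volume $2^{-n}$ containing both points is determined by $d-1$ of its side lengths, each of which has at most $\min\{t,n\}+1$ possible values. Hence
$$|\Gamma|\le(t+1)^{d-1}\qquad\text{and}\qquad|\Gamma|\le(t+1)(n+1)^{d-2}.$$

Put $\beta^2=\frac12(n+1)^{2-d}$ and $\rho^2=\beta^2S2^{-n}\asymp n2^{-n}$. Since $\mathbb E\Gamma=0$ and $\sqrt{\mathrm e}<2$,
$$\mathbb E\,\Gamma\mathrm e^{\beta^2\Gamma}\le\beta^2\,\mathbb E\,\Gamma^2\mathrm e^{\beta^2|\Gamma|}\le\rho^2\sum_{t\ge0}(t+1)^{3d-3}\mathrm e^{(t+1)/2}2^{-t}\le C\rho^2 .\tag{8}$$

*A large part of the convex hull.* Let $g$ be a standard Gaussian vector in $\ell_2^D$. Define
$$\Lambda(\theta)=\mathrm e^{\beta\langle g,\phi(\theta)\rangle-\beta^2\|\phi(\theta)\|^2/2},\qquad Z=\int\Lambda\,d\theta,\qquad y=\int\Lambda\phi\,d\theta .$$
Then $y\in Z\cdot P(\mathrm{co}_1(\mathcal H_d))$. Gaussian integration and (8) give
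$$\mathbb EZ=1,\qquad\mathbb E\langle g,y\rangle=48^{-d}\beta S=48^{-d}\rho\sqrt D,\qquad\mathbb E\|y\|^2=\mathbb E\,\Gamma\mathrm e^{\beta^2\Gamma}\le C\rho^2 .$$

Let $E$ be the event $\{Z\le B,\ \|y\|\le B\rho\}$, where $B\ge1$. Markov's inequality gives $\Pr(E^c)\le C/B$. By Hölder's inequality,
$$\mathbb E|\langle g,y\rangle|\mathbf 1_{E^c}\le(\mathbb E\|y\|^2)^{1/2}(\mathbb E\|g\|^4)^{1/4}\Pr(E^c)^{1/4}\le CB^{-1/4}\rho\sqrt D .$$
Fix a large $B=B(d)$. The vector $y\mathbf 1_E/B$ lies in $W:=\{z\in P(\mathrm{co}_1(\mathcal H_d)):\|z\|\le\rho\}$. Thus, for some $c_0=c_0(d)>0$,
$$\mathbb E\sup_{z\in W}\langle g,z\rangle\ge3c_0\rho\sqrt D .$$

Suppose $2^{k-1}$ balls of radius $\epsilon$ cover $W$. Projecting their centres onto the ball of radius $\rho$ preserves the cover, so the left side is at most $\epsilon\sqrt D+\rho\sqrt{2k}$. It follows that
$$e_k(W)\ge2c_0\rho\qquad\text{whenever }2k\le c_0^2D.\tag{9}$$

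*Passing to the $p$-convex hull.* Let $j=\lceil S/(c_0\rho)^2\rceil\asymp D/n$. By Lemma 6 and (1), every point of $W$ is within $c_0\rho$ of
$$P(A_j(\mathcal H_d))\subset j^{1/p-1}P(\mathrm{co}_p(\mathcal H_d)).$$
Together with (9) and $\|P\|\le2^{n/2}$, this gives
$$e_k(\mathrm{co}_p(\mathcal H_d))\ge c_0\rho\,2^{-n/2}j^{1-1/p}\ge c\,2^{-n}\sqrt n\,(n/D)^{1/p-1}.$$

Given $k$, choose the least $n\ge1$ with $2k\le c_0^2D$. Then $D\asymp k$, $n\asymp\log k$ and $2^{-n}\asymp n^{d-1}/k$. The right side is therefore at least $c\,k^{-1/p}(\log k)^{d+1/p-3/2}$. ∎
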